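# Score optimization in polynomial time: Greedy algorithms, approximation resistance, and entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy forward-backward search (GFBS) recovers a DAG with equal Bregman information from $O(d^2)$ score evaluations, and experiments have suggested that it also minimizes the score. We determine how well *any* efficient algorithm can minimize the score, for additive models under least squares and for multiplicative models under the Itakura–Saito score. For each fixed noise law, the best ratio achievable in polynomial time is an explicit constant $\rho$ involving the entropy of the noise, unless $\mathsf P=\mathsf{NP}$, and GFBS attains it. The constant equals 1 only for Gaussian and Gamma noise, respectively. For uniform additive noise it is $\pi\mathrm e/6$. Finding any DAG that scores better than the true one is NP-hard, even when the model is given and an improvement by a factor of almost $\rho$ exists. Under the Exponential Time Hypothesis it takes time $2^{d^{1-o(1)}}$. For least squares, the hard instances are linear models with bounded degree and bounded coefficients.

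## 1 Introduction

Score-based structure learning fits a directed acyclic graph (DAG) by minimizing a score. This problem is NP-hard in general [5, 6], yet under equal variance assumptions the true DAG can be recovered by simple order-based algorithms [4, 9].

Rajendran, Kivva, Gao and Aragam [18] showed that these algorithms are instances of one score-based procedure, GFBS, which recovers the true DAG for a whole family of Bregman scores. In their experiments GFBS also came close to the global minimum of the score. They asked whether it optimizes the score in nonlinear models, and suggested that natural assumptions might circumvent the classical hardness results.

A bad example for GFBS would not settle the second point, since another algorithm could start from the true DAG and improve on it. In this paper, we rule out every such algorithm and identify the exact approximation threshold.

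**Contributions.** We fix the noise law and let the graph and the mechanisms vary.

- We prove that GFBS has the best possible approximation ratio for the least squares and Itakura–Saito scores. Any constant improvement is NP-hard.
- We obtain a dichotomy. GFBS is an exact optimizer for Gaussian additive noise and Gamma multiplicative noise. For every other admissible law, it is coNP-hard to decide whether its output is optimal.
- The hard instances satisfy both identifiability assumptions of [18], with bounded degree and a constant gap. For least squares they are linear.
- For every smooth Bregman score, those two assumptions alone permit no constant-factor approximation.

In the language of Håstad [10], score minimization is approximation resistant, with the true DAG in the role of the random assignment.

**Previous work.** When all regressions are linear, Loh and Bühlmann [15] showed that an equal variance DAG minimizes the least squares loss. Chang and Kim [3] treat weakly increasing variances, and Shah, Birmpa and Morrison [22] prove recovery with losses matched to the noise. The closest negative result is due to Schultheiss and Bühlmann [21]: with nonparametric regressions and non-Gaussian noise, Gaussian likelihood scores can prefer a wrong order. They do not study computational complexity. The hardness results in [5, 6] concern discrete data, and the approximation algorithms in [14] concern general score tables. We know of no earlier tight inapproximability result for this class of identifiable models.

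Our upper bound is the classical maximum entropy argument, used for nonlinear prediction in [12, 23] and for Gaussian scoring in [2]. The gadgets use polarization [1] in the real-valued form of Ma, Yao, Yuan and Zhang [16], a shear factorization in the style of Toffoli [25], and Shannon's coding theorems [8]. The reduction uses label cover [17], a standard list-decoding argument [13], and one step of Schalkwijk–Kailath refinement [20]. The main new ingredient is the locking construction of Section 4.3 and its analysis.

## 2 Background

Let $Z_1,\dots,Z_d$ be independent copies of $Z\sim\mu$. A *model* consists of a true DAG $W^*$ and equations
$$Y_i=f_i(Y_{\mathrm{pa}(i)})+Z_i .$$
We treat together the two settings used in the experiments of [18].

| Case | Observed $X_i$ | $\phi(x)$ | Loss $\ell(y)$ | $I(U)=\min_a\mathbb E\,\ell(U-a)$ |
|---|---|---|---|---|
| Least squares (LS) | $Y_i$ | $x^2$ | $y^2$ | $\operatorname{var}U$ |
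| Itakura–Saito (IS) | $\exp Y_i$ | $-\log x$ | $\exp y-y-1$ | $\log\mathbb E\exp U-\mathbb EU$ |

In the IS case, $X$ is a multiplicative model with noise $\exp Z$. We always require $I(Y_i)<\infty$. The Bregman score of [18] is
$$S(W)=\sum_{i}S(i\mid \mathrm{pa}_W(i)),\qquad S(i\mid A)=\mathbb E\,I(Y_i\mid Y_A)=\min_g\mathbb E\,\ell(Y_i-g(Y_A)). \tag{1}$$
Write $\mathrm{OPT}$ for its minimum over all DAGs.

**Assumption 2.1.** The law $\mu$ has a density, finite variance, and finite differential entropy $h(Z)$. In the IS case, $\mathbb E\exp(aZ)<\infty$ for all $a>0$.

This assumption is in force throughout. Put $\Lambda(a)=I(aZ)$ and $\tau=\Lambda(1)>0$. We use three elementary facts.

1. $I$ is translation invariant, is additive over independent sums, and vanishes only on constants.
2. Further conditioning can only decrease $\mathbb E\,I(U\mid\cdot)$.
3. $\Lambda$ is convex and nonnegative with $\Lambda(0)=0$. Hence it is nondecreasing on $[0,\infty)$, with $\Lambda(a)\le a\tau$ for $0\le a\le1$ and $\Lambda(a)\ge a\tau$ for $a\ge1$.

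**Exact algorithms.** Dynamic programming computes $\mathrm{OPT}$ from $d2^{d-1}$ local scores [24]. The Exponential Time Hypothesis (ETH) implies that 3SAT instances of size $m$ cannot be solved in time $2^{o(m)}$ [11].

**Poly-time algorithms.** GFBS starts with $T=\emptyset$. It repeatedly picks $i\notin T$ minimizing $S(i\mid T)$, gives $i$ the parent set $T$, and adds $i$ to $T$. It then deletes, one at a time, the edges whose removal does not increase the score. We use population scores and zero tolerance.

Every model has equal Bregman information, since $S(i\mid\mathrm{pa}(i))=\tau$. Let $\Delta$ be the minimum of $S(i\mid A)-\tau$ over all $i$ and all sets $A$ of non-descendants of $i$ that omit a parent of $i$. If $\Delta>0$, then GFBS returns $W^*$ [18, Theorem 4.6].

## 3 The approximation threshold

For $k>0$, let $G_k$ have density $p_k=c_k\exp(-k\ell)$, and put $\tau_k=\mathbb E\,\ell(G_k)$. In the LS case $G_k$ is Gaussian. In the IS case $\exp G_k$ is Gamma with shape $k$ and mean 1. Both $\tau_k$ and $h(G_k)=k\tau_k-\log c_k$ are continuous and strictly decreasing in $k$, and the latter takes every real value. Define
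$$h(G_{k^*})=h(Z),\qquad \tau^*=\tau_{k^*},\qquad \rho=\tau/\tau^*.$$
In the LS case, $\tau^*=\exp(2h(Z))/(2\pi\mathrm e)$ is the entropy power of the noise.

**Proposition 3.1.** *In every model, GFBS returns a DAG of score $\tau d$, and $\mathrm{OPT}\ge\tau^*d$. Moreover, $\rho=1$ if and only if $Z$ is Gaussian (LS) or $\exp Z$ is Gamma (IS).*

So GFBS is a $\rho$-approximation. Our main theorem says that the two ends of the range $\tau^*d\le\mathrm{OPT}\le\tau d$ are hard to tell apart.

**Theorem 3.2.** *Fix either case, a law $\mu$, and $\epsilon>0$. There are a constant $K$, a finite list $\mathcal F$ of functions, and a polynomial-time algorithm that maps each 3CNF formula $\Phi$ of size $m$ to a model with noise $\mu$ on $d\le m^{1+o(1)}$ vertices, such that:*

*(a) If $\Phi$ is unsatisfiable, the minimizers of $S$ are exactly the DAGs containing $W^*$, and $\mathrm{OPT}=\tau d$.*

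*(b) If $\Phi$ is satisfiable, some DAG of in-degree at most $K$ has score at most $(\tau^*+\epsilon)d$.*

*(c) Every $f_i$ belongs to $\mathcal F$, the degree of $W^*$ is at most $K$, and $\Delta\ge1/K$. In the LS case, $\mathcal F$ consists of linear forms with rational coefficients.*

**Corollary 3.3.** *Let $1\le\rho'<\rho$. Given a model with noise $\mu$, it is NP-hard to estimate $\mathrm{OPT}$ within a factor $\rho'$, and NP-hard to find a DAG of score at most $\rho'\,\mathrm{OPT}$. It is even NP-hard to find a DAG of score below $S(W^*)$ under the promise $\mathrm{OPT}<S(W^*)/\rho'$. Under ETH, none of these tasks can be done in time $2^{d^{1-\delta}}$ for any $\delta>0$.*

The input here is the model itself, including $W^*$, so the difficulty is not one of estimation. For the noise laws simulated in [18], the thresholds are as follows, where $\gamma$ is Euler's constant.

| Score | Noise | $\rho$ |
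|---|---|---|
| LS | Gaussian | $1$ |
| LS | Gumbel | $\pi^3/(3\mathrm e^{1+2\gamma})\approx1.199$ |
| LS | Student $t_3$ | $\mathrm e^5/(32\pi)\approx1.476$ |
| IS | $\exp Z$ uniform on $[1,2]$ | $\approx1.424$ |

If the noise law is not prescribed, no constant ratio remains.

**Corollary 3.4.** *Let the Bregman generator $\phi$ have a continuous positive second derivative on some open interval. On models with equal Bregman information and $\Delta>0$, the minimum of $\sum_i\mathbb E\,d_\phi(X_i,\mathbb E[X_i\mid X_{\mathrm{pa}_W(i)}])$ is NP-hard to approximate within any constant factor.*

### 3.1 Connection to linear SEM

Corollary 3.2 of [18] states that GFBS is globally optimal on linear equal variance models. Its argument relies on [15] and is valid when the regressions in (1) are restricted to be linear.

For conditional variances it needs a further hypothesis. The two-variable calculation in [21] already shows this: with uniform noise and $Y_2=Y_1/4+Z_2$, reversing the edge multiplies the score by $31/32$. Theorem 3.2 shows that allowing nonlinear regressions changes the complexity of the problem for every non-Gaussian $\mu$, even though the model is linear.

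## 4 Hardness via locked gadgets

We start from a model of constant size in which a wrong order scores well. We take many copies and lock them, so that the saving is available only to orders that first pay certain tolls. Choosing a profitable set of tolls will be NP-hard. All proofs are in the appendices.

### 4.1 Gadgets

**Definition 4.1.** A *gadget* is a model of the form $V_s=F_s(Z_1,\dots,Z_{s-1})+Z_s$, $s\in[L]$. In the LS case each $F_s$ is a rational linear form. In the IS case each $F_s$ is measurable and takes finitely many values.

**Lemma 4.2.** *For every $\theta>\tau^*$ there are a gadget and a DAG $W_0$ on $[L]$ with $S(W_0)<\theta L$.*

### 4.2 A coverage problem

A *coverage system* has a set $\mathcal T$ of tolls and a set $\mathcal E$ of targets. Each target has a list of *routes*, which are nonempty sets of at most four tolls. A set $P\subseteq\mathcal T$ *covers* a target if it contains one of its routes. Let $\operatorname{cov}(P)$ be the number of covered targets. Write $e\sim t$ if the toll $t$ lies in a route of $e$.

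**Lemma 4.3.** *For every $\eta>0$ there are a constant $K_0$, a rational $b>0$, and a polynomial-time map from formulas $\Phi$ of size $m$ to coverage systems with $|\mathcal E|\le m^{1+o(1)}$, such that:*

*(a) If $\Phi$ is unsatisfiable, then $\operatorname{cov}(P)\le b|P|$ for every $P$.*

*(b) If $\Phi$ is satisfiable, then some $P$ with $b|P|\le\eta|\mathcal E|$ covers every target.*

*(c) $|\mathcal T|\le K_0|\mathcal E|$, each target has at most $K_0$ routes, and each toll $t$ has at most $K_0$ targets $e\sim t$.*

### 4.3 The locked model

Apply Lemma 4.2 with $\theta=\tau^*+\epsilon/4$ and Lemma 4.3 with $\eta=\epsilon/(4\tau)$. Fix an integer $\kappa\ge2+C_F$. Here $C_F$ is the largest absolute coefficient of the $F_s$ in the LS case, and $C_F=2\max_s\|F_s\|_\infty/\tau$ in the IS case. Let $\beta\ge\kappa$ and $\lambda$ be large integers, and let $r\ge1$ be the largest integer with
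$$\tau Lbr\le\Lambda(\lambda)-2\tau. \tag{2}$$

Each target $e$ receives $r$ independent copies $(V_{e,s,c})_{s\in[L]}$, $c\in[r]$, of the gadget, driven by noise variables $Z_{e,s,c}$. Define the *masks*
$$M_{e,s}=\sum_{s'<s}\sum_{c\in[r]}Z_{e,s',c},\qquad s\in[L+1].$$
The model has five kinds of vertices, each with its own noise variable.

| Kind | Index | Variable |
|---|---|---|
| Gadget | $(e,s,c)$ | $Y_{e,s,c}=V_{e,s,c}+\kappa M_{e,s}$ |
| Toll | $t\in\mathcal T$ | $Y_t=Z_t+2\sum_{e\sim t}M_{e,L+1}$ |
| Receipt | $t'$, one for each toll $t$ | $Y_{t'}=Z_{t'}+\lambda Z_t$ |
| Key | $u=(e,w,s)$, with $w$ a route of $e$ and $s\in[L]$ | $Y_u=Z_u+2\sum_{t\in w}Y_{t'}+\beta^{-1}M_{e,s}$ |
| Refinement | $u'$, one for each key $u$ | $Y_{u'}=Z_{u'}+\beta^2Z_u$ |

The masks make it expensive to visit gadget vertices out of order. A key and its refinement reveal a mask cheaply, but only after the receipts on the key's route are known. A receipt costs about $\Lambda(\lambda)$ unless its toll has been visited. Finally, visiting a toll first forfeits the saving on every target that it serves.

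**Lemma 4.4 (Regularity).** *These equations define a model satisfying Theorem 3.2(c).*

**Lemma 4.5 (Soundness).** *From any DAG $W$ one can compute in polynomial time a set $P\subseteq\mathcal T$ with*
$$S(W)\ge\tau d+\tau Lr\,\big(b|P|-\operatorname{cov}(P)\big). \tag{3}$$
*If $\Phi$ is unsatisfiable, the minimizers of $S$ are exactly the DAGs containing $W^*$.*

**Lemma 4.6 (Completeness).** *The constants $\beta$ and $\lambda$ can be chosen independently of $\Phi$ so that Theorem 3.2(b) holds.*

Since $d=\Theta(|\mathcal E|)$, these three lemmas prove Theorem 3.2.

## 5 Discussion

For the two scores studied here, GFBS reaches the ratio $\rho$ with $O(d^2)$ score evaluations, and under ETH no better constant is reachable in time $2^{d^{1-\delta}}$. Unless $\mathsf P=\mathsf{NP}$, exact optimization is tractable precisely when the noise belongs to the exponential family dual to the score.

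These are worst-case statements, and the constant $K$ is large. They do not conflict with the five-vertex experiments in [18]. Our lower bound applies to algorithms that receive the model, and does not cover a unit-cost oracle for local scores with arbitrarily large parent sets. It would be interesting to find the threshold for a small fixed degree, and for Bregman scores that are invariant under neither translation nor scaling.

## A Proof of Lemma 4.2

We first record an approximation fact.

**Lemma A.1.** *The local score in (1) is the infimum over bounded continuous $g$. In the LS case with $Y=AZ$, each local score is upper semicontinuous in the matrix $A$.*

*Proof.* Clip the optimal $g$ to $[-a,a]$. By convexity the resulting loss is at most $\ell(Y_i)+\ell(Y_i-g)$, so dominated convergence applies as $a\to\infty$. A measurable function bounded by $a$ is an almost sure limit of continuous functions bounded by $a$, and their losses are dominated by $\ell(Y_i-a)+\ell(Y_i+a)$. Finally, for bounded continuous $g$ the expected squared loss is continuous in $A$. ∎

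### A.1 Least squares

We may assume $\mathbb EZ=0$. Let $\mathbf Z$ be a vector of $n$ independent copies of $Z$. For an invertible matrix $H$, put
$$v_i(H)=\mathbb E\operatorname{var}\big((H\mathbf Z)_i\mid(H\mathbf Z)_{<i}\big).$$
These numbers are positive because $H\mathbf Z$ has a density.

**Step 1: some orthogonal $Q$ has $\prod_iv_i(Q)<\theta^n$.** This is the Hadamard Gaussianization phenomenon of [16]. We prove the form that we need.

Let $\tilde Z$ be $Z$ plus independent $N(0,\nu)$ noise. The entropy power of a variable equals its variance times $\exp(-2D)$, where $D$ is its relative entropy from the matching Gaussian. Relative entropy is weakly lower semicontinuous, so we can fix $\nu>0$ for which $\tilde Z$ has entropy power $\tilde\tau<\theta$.

For orthogonal $Q$, write $U=Q\tilde{\mathbf Z}=Q\mathbf Z+N$, where $N\sim N(0,\nu\,\mathrm{Id})$ is independent of $\mathbf Z$. Put
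$$\tilde v_i=\mathbb E\operatorname{var}(U_i\mid U_{<i}),\qquad h_i=h(U_i\mid U_{<i}),\qquad\delta_i=\tfrac12\log(2\pi\mathrm e\,\tilde v_i)-h_i\ge0 .$$
Conditioning on $N$ gives $\tilde v_i\ge v_i(Q)$. Also, $h_i$ lies between $\frac12\log(2\pi\mathrm e\nu)$ and $\frac12\log(2\pi\mathrm e(\tau+\nu))$. By the chain rule, $\prod_i\tilde v_i=\tilde\tau^n\exp(2\sum_i\delta_i)$. It therefore suffices to make the average of the $\delta_i$ arbitrarily small.

*Claim.* For every $\zeta>0$ there is $m=2^s$ such that, for all $n,Q,i$ and independent copies $U^1,\dots,U^m$ of $U$,
$$h\Big(m^{-1/2}\sum_{j}U_i^j\;\Big|\;U^1_{<i},\dots,U^m_{<i}\Big)\ge h_i+\delta_i-\zeta. \tag{4}$$

Suppose not. Choose a counterexample for each $s$, all on one probability space. Let $R=(Q\mathbf Z)_i-\mathbb E[(Q\mathbf Z)_i\mid U_{<i}]$. Since $N_i$ is independent of $(R,U_{<i})$, we have $\tilde v_i=\mathbb ER^2+\nu$.

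The squares of unit-norm linear combinations of copies of $Z$ are uniformly integrable. To see this, split $Z$ into a centered bounded part, whose combinations have bounded fourth moments, and a centered part of small variance. By conditional Jensen, the variables $R^2$ are uniformly integrable too.

Pass to a subsequence with $\mathbb ER^2\to v$, and let $R^j$ be the copy of $R$ belonging to $U^j$. Uniform integrability gives, in probability and for every $a>0$,
$$\frac1m\sum_j\mathbb E[(R^j)^2\mid U^j_{<i}]\to v,\qquad\frac1m\sum_j\mathbb E\big[(R^j)^2\mathbf 1_{|R^j|>a\sqrt m}\mid U^j_{<i}\big]\to0 .$$
Along a further subsequence these limits hold almost surely for all rational $a$. By Lindeberg's theorem, the conditional law of $m^{-1/2}\sum_jR^j$ then converges weakly to $N(0,v)$, almost surely.

Let $q_s$ be the density of this law convolved with $N(0,\nu)$. Up to translation, it is the conditional density in (4). It is bounded by $c=(2\pi\nu)^{-1/2}$ and converges pointwise to the $N(0,v+\nu)$ density. Apply Fatou's lemma to $\mathbb E\int q_s\log(c/q_s)$. The left side of (4) thus has lower limit at least $\frac12\log(2\pi\mathrm e(v+\nu))$, which is the limit of $h_i+\delta_i$. This contradiction proves the claim.

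Now let $Q_0=(1)$. Given independent outputs $U,U'$ of $Q_j$, let the output of $Q_{j+1}$ have $(U_i+U_i')/\sqrt2$ in position $2i-1$ and $(U_i-U_i')/\sqrt2$ in position $2i$. Write $h_{j,i}$ and $\delta_{j,i}$ for the quantities belonging to $Q_j$. The chain rule gives
$$h_{j+1,2i-1}+h_{j+1,2i}=2h_{j,i}.$$
Let $i_0=1$, and choose $i_{j+1}$ uniformly from $\{2i_j-1,2i_j\}$. Then $i_j$ is uniform on $[2^j]$, and $\xi_j=h_{j,i_j}$ is a bounded martingale, so it converges in $L^1$.

With probability $2^{-s}$, the $s$ steps after time $j$ all take the first option. In that event $\xi_{j+s}$ is the left side of (4). Hence
$$\mathbb E\,\delta_{j,i_j}\le\zeta+2^s\,\mathbb E|\xi_{j+s}-\xi_j|\longrightarrow\zeta .$$
Since $\zeta$ is arbitrary, Step 1 follows.

**Step 2: factorization.** Rescale the rows of $Q$ by positive numbers with product 1, to get $H$ with $v_i(H)=v<\theta$ for all $i$. Column permutations and row sign changes leave the $v_i$ unchanged. So we may assume that $\det H=1$ and that the matrix $(H_n,H_1,\dots,H_{n-1})$, formed from the columns of $H$, has nonzero leading principal minors.

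For $j=1,\dots,n-1$ in turn, add a multiple of column $n$ to column $j$ to make the $j$th leading minor equal to 1. This is possible because that minor is affine in the multiple, with nonzero slope. These operations multiply $H$ on the right by a unit lower triangular matrix $E$.

All leading minors of $HE$ equal 1. Thus $HE=E'C$, with $E'$ unit lower triangular and $C$ unit upper triangular. Left multiplication by a unit lower triangular matrix does not change the $v_i$, so $v_i(CE^{-1})=v$ for all $i$.

**Step 3: a chain read backwards.** Choose $a\in(0,1)$ with $v/a^2<\theta$. Starting from $V^{(0)}=0$, define blocks
$$V^{(j)}=aC^{-1}V^{(j-1)}+E^{-1}\mathbf Z^{(j)},\qquad j=1,\dots,B .$$
The whole vector is a unit lower triangular transform of $L=nB$ noise variables. The matrix $aC^{-1}$ has spectral radius $a$, so $\mathbb E\|V^{(B)}\|^2$ is bounded in $B$.

Let $W_0$ be the complete DAG that lists the blocks in the order $B,\dots,1$, with each block in its natural order. For $j<B$,
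$$V^{(j)}=a^{-1}CV^{(j+1)}-a^{-1}CE^{-1}\mathbf Z^{(j+1)}.$$
The parents of $V^{(j)}_i$ determine $V^{(j+1)}$ and $(CE^{-1}\mathbf Z^{(j+1)})_{<i}$. Its local score is therefore at most $v/a^2$. Hence $S(W_0)\le O(1)+nBv/a^2<\theta L$ for large $B$. By Lemma A.1, the strict inequality survives a small perturbation to rational coefficients. ∎

### A.2 Itakura–Saito

Choose $k<k^*$ with $\tau_k<\theta$, and let $G=G_k$, so that $h(G)>h(Z)$. Let $N\sim N(0,\sigma^2)$, $Z$ and $G$ be independent, and put $U=N+Z$. Writing $\mathrm{MI}$ for mutual information,
$$\mathrm{MI}(N;U)\ge\tfrac12\log(2\pi\mathrm e\sigma^2)-h(Z),$$
$$\mathrm{MI}(U;U-G)\le\tfrac12\log\big(2\pi\mathrm e(\sigma^2+\operatorname{var}Z+\operatorname{var}G)\big)-h(G).$$
For large $\sigma$ we can therefore fix $R$ with $\mathrm{MI}(U;U-G)<R<\mathrm{MI}(N;U)$.

Round $U-G$ towards zero onto a finite grid $\mathcal U$ containing 0, and call the result $\hat U$. Then $\mathrm{MI}(U;\hat U)<R$. Since $\ell(U-\hat U)\le\ell(U)+\ell(G)$, a sufficiently fine and wide grid gives $\theta':=\mathbb E\,\ell(U-\hat U)<\theta$.

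We use Shannon's two coding theorems in the following forms [8, Chapters 7 and 9].

- *Source coding.* Since $R>\mathrm{MI}(U;\hat U)$ and $\mathbb E\,\ell(U-y)<\infty$ for all $y\in\mathcal U$, there are maps $q_n:\mathbb R^n\to\mathcal U^n$ with at most $\lceil\exp(nR)\rceil$ values whose expected loss on $n$ independent copies of $U$ is at most $n(\theta'+o(1))$.
- *Channel coding.* Since $R<\mathrm{MI}(N;U)$, a random codebook of that size with independent $N(0,\sigma^2)$ entries can be decoded under additive noise $\mu$. The error probability, averaged over the codebook, tends to zero uniformly in the message.

Take independent codebooks $\mathcal C_1,\dots,\mathcal C_B$ indexed by the values of $q_n$. Let $V^{(1)}$ be the first word of $\mathcal C_1$ plus $\mathbf Z^{(1)}$, and set
$$V^{(j+1)}=\mathcal C_{j+1}\big(q_n(V^{(j)})\big)+\mathbf Z^{(j+1)}.$$
Averaged over the codebooks, each block consists of independent copies of $U$.

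Let $W_0$ give each vertex of block $j<B$ the whole of block $j+1$ as parents. Predict $V^{(j)}$ by decoding $q_n(V^{(j)})$ from $V^{(j+1)}$. Decoding errors add $o(1)$ to the expected loss of each coordinate, because $\max_{y\in\mathcal U}\ell(U-y)$ is integrable. The score, averaged over the codebooks, is thus at most
$$n\,\mathbb E\,\ell(U)+n(B-1)(\theta'+o(1)).$$
This is below $\theta nB$ for large $B$ and $n$. Fix codebooks for which the score is below $\theta nB$. They are finite, so the resulting model is a gadget. ∎

## B Proof of Lemma 4.3

A label cover instance is a bipartite graph with a set of allowed label pairs on each edge. Its value is the largest fraction of edges satisfied by a labeling of the vertices. We use the following result [17, Theorem 11], in the form stated in [19, Theorem 2.2].

> For every fixed $\delta>0$, 3SAT of size $m$ reduces in polynomial time to biregular label cover of size $m^{1+o(1)}$, with degrees and alphabets bounded in terms of $\delta$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\delta$.

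Fix a rational $\zeta\in(0,1)$ with $6\zeta\le\eta$, and take $\delta=\zeta^5$. Replacing every vertex on one side by the same number of clones preserves the value, as one sees by selecting a random clone of each vertex. So we may assume that both sides have $n$ vertices and that the graph is $D$-regular, with $D$ depending only on $\delta$.

On the $Dn$ edges, place a $D'$-regular multigraph whose nontrivial normalized eigenvalues are at most $\zeta$ in absolute value. Such graphs are constructible in polynomial time for every size, with $D'$ depending only on $\zeta$, by taking powers of constant-degree expanders with loops (see [7]).

The targets are the $DD'n$ directed edges of this multigraph, so each target is a pair of label cover edges. The tolls are the pairs (vertex, label). A route of a target is the union of an allowed pair for its first edge and an allowed pair for its second edge. Property (c) is immediate. Put $b=3\zeta DD'=3\zeta|\mathcal E|/n$.

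A satisfying labeling gives a set of $2n$ tolls that covers every target. This proves (b).

For (a), let $x$ be the fraction of label cover edges for which $P$ contains an allowed pair. Regularity gives $x\le|P|/n$, and the expander mixing lemma gives
$$\operatorname{cov}(P)\le x(x+\zeta)|\mathcal E|.$$
If $|P|\ge n/\zeta$, then $b|P|\ge|\mathcal E|$ and there is nothing to prove.

Otherwise, fewer than $\zeta n$ vertices have more than $\zeta^{-2}$ labels in $P$, and they meet at most a $\zeta$ fraction of the edges. Give every other vertex a random label from its list in $P$, or any label if the list is empty. Each remaining edge counted by $x$ is satisfied with probability at least $\zeta^4$. Thus $(x-\zeta)\zeta^4\le\delta$, which gives $x\le2\zeta$. Therefore $\operatorname{cov}(P)\le3\zeta|\mathcal E||P|/n=b|P|$. ∎

## C Proofs for Section 4.3

Say that $j$ *occurs in* $i$ if $Z_j$ appears in the formula for $Y_i$, after the masks and the variables $Y_{t'}$ are expanded. In particular, the indices occurring in $(e,s,c)$ are itself and all $(e,s',c')$ with $s'<s$.

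### C.1 Proof of Lemma 4.4

Apart from loops, the occurrence relation is acyclic, with bounded degree and bounded depth. So each vertex has boundedly many ancestors and descendants in this relation. Solving recursively for the noise gives $Y_i=f_i+Z_i$, where $f_i$ is a function of the $Y$-variables of the ancestors of $i$. Only finitely many functions arise, and $W^*$ has bounded degree. Assumption 2.1 gives $I(Y_i)<\infty$.

We claim that $f_i$ is a linear form with a nonzero coefficient on every parent, plus a function of the parents with finitely many values.

In the LS case, $f_i$ is a rational linear form, and we define $\mathrm{pa}(i)$ as its support. In the IS case,
$$M_{e,s+1}=(1-r\kappa)M_{e,s}+\sum_cY_{e,s,c}-\sum_cF_s(Z_{e,1,c},\dots,Z_{e,s-1,c}).$$
Since $1-r\kappa\ne0$, induction shows that $M_{e,s}$ has the claimed form in the variables $Y_{e,s',c}$ with $s'<s$. The five kinds of mechanism are
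$$F_s+\kappa M_{e,s},\qquad 2\sum_{e\sim t}M_{e,L+1},\qquad\lambda(Y_t-f_t),\qquad2\sum_{t\in w}Y_{t'}+\beta^{-1}M_{e,s},\qquad\beta^2(Y_u-f_u).$$
In each one, the linear parts involve disjoint sets of variables, so nothing cancels. This proves the claim.

Let $A$ be a set of non-descendants of $i$ that omits a parent $j$. Since $Z_i$ is independent of the non-descendants,
$$S(i\mid A)-\tau=\mathbb E\,I(f_i\mid Y_A)\ge\mathbb E\,I(f_i\mid Y_{-j}).$$
The vector $Y$ has a density, so $Y_j$ is nonatomic given $Y_{-j}$. By the claim, $f_i$ is finite-to-one as a function of $Y_j$. The right side is therefore positive.

It depends only on $f_i$ and on the joint law of $Y_j$ and its Markov blanket, which includes the other parents of $i$. Only finitely many such configurations occur as $\Phi$ varies. Hence $\Delta$ is bounded below by a positive constant. ∎

### C.2 Proof of Lemma 4.5

Fix a topological order of $W$. Let $\operatorname{first}(j)$ be the earliest vertex in which $j$ occurs, and put
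$$J_i=\{j:\operatorname{first}(j)=i\},\qquad P=\{t\in\mathcal T:\operatorname{first}(t)\ne t\}.$$
The sets $J_i$ partition the vertices. Every variable that precedes $i$ is a function of the noise outside $J_i$, so
$$S(i\mid\mathrm{pa}_W(i))\ge\mathbb E\,I(Y_i\mid Z_{-J_i}). \tag{5}$$
Assign to each vertex a charge
$$\omega_j=\begin{cases}\tau&\text{if }\operatorname{first}(j)=j,\\ \Lambda(\lambda)&\text{if }j\in P,\\0&\text{if }j\text{ is a gadget vertex and }\operatorname{first}(j)\text{ is a key},\\2\tau&\text{otherwise.}\end{cases}$$
We check that the right side of (5) is at least $\sum_{j\in J_i}\omega_j$.

If $i$ is not a gadget vertex, then $Y_i=\sum_ja_jZ_j$, and the right side equals $\sum_{j\in J_i}\Lambda(a_j)$. Here $a_i=1$. Any other toll occurring in $i$ has coefficient $\lambda$ or $2\lambda$. All remaining coefficients are at least 2, except those of gadget noise in a key. The bound follows.

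Now let $i$ be a gadget vertex and $p=|J_i\setminus\{i\}|$. We need the lower bound $\tau\mathbf 1_{i\in J_i}+2\tau p$, which is immediate if $p=0$. In the LS case, every other noise variable occurring in $i$ has coefficient at least $\kappa-C_F\ge2$. In the IS case, use $I(U+F)\ge I(U)-2\|F\|_\infty$. For $p\ge1$, this bounds the right side of (5) below by
$$\tau\mathbf 1_{i\in J_i}+p\kappa\tau-C_F\tau\ge\tau\mathbf 1_{i\in J_i}+2\tau p .$$
Summing over $i$ gives $S(W)\ge\sum_j\omega_j$.

Suppose $\omega_j=0$. Then $j$ is a gadget vertex of some target $e$, and $\operatorname{first}(j)$ is a key $u=(e,w,s)$. Let $t\in w$. Since $j$ occurs in $t$, the key $u$ precedes $t$. Since $t$ occurs in $u$, it follows that $t\in P$. Thus $P$ covers $e$.

So at most $Lr\operatorname{cov}(P)$ charges vanish. Let $n_4$ count the charges of the fourth type. Using (2),
$$\begin{aligned}S(W)&\ge\tau d+(\Lambda(\lambda)-\tau)|P|-\tau Lr\operatorname{cov}(P)+\tau n_4\\&\ge\tau d+\tau Lr\big(b|P|-\operatorname{cov}(P)\big)+\tau(|P|+n_4).\end{aligned}$$
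This proves (3).

If $\Phi$ is unsatisfiable, Lemma 4.3(a) gives $S(W)\ge\tau d$. Equality forces $P=\emptyset$ and $n_4=0$, and hence $\operatorname{first}(j)=j$ for all $j$. The order then respects the occurrence relation, so it is topological for $W^*$. Since $\Delta>0$, equality also forces $\mathrm{pa}_W(i)\supseteq\mathrm{pa}(i)$ for all $i$. Conversely, every DAG containing $W^*$ has score $\tau d$ by the Markov property. ∎

### C.3 Proof of Lemma 4.6

Take $P$ from Lemma 4.3(b), and choose a route $w(e)\subseteq P$ for each target $e$. Build $W$ in four stages.

1. The receipts $t'$ with $t\in P$ have no parents. Each has local score $\tau+\Lambda(\lambda)$.
2. Each key $u=(e,w(e),s)$ has the receipts of $w(e)$ as parents. Its local score is at most $\tau+Lr\Lambda(1/\beta)\le\tau+Lr\tau/\beta$. Its refinement has no parents and has local score $\tau+\Lambda(\beta^2)$.
3. The parents of $(e,s,c)$ are the receipts of $w(e)$, the $2L$ vertices of stage 2 that belong to $e$, and the vertices $(e,s',c)$ with $s'\in\mathrm{pa}_{W_0}(s)$.
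4. Every other vertex keeps its true parents and has local score $\tau$.

This graph is acyclic and has bounded in-degree.

For each key $u=(e,w(e),s)$, the vertices of stages 1 and 2 determine
$$\hat M_{e,s}=\beta\Big(Y_u-2\sum_{t\in w(e)}Y_{t'}-\beta^{-2}Y_{u'}\Big)=M_{e,s}-Z_{u'}/\beta .$$
Therefore $Y_{e,s,c}-\kappa\hat M_{e,s}=V_{e,s,c}+(\kappa/\beta)Z_{u'}$. For fixed $e$ and $c$, these unmasked variables have the law of $\hat V=V+(\kappa/\beta)Z'$, where $V$ is the gadget and $Z'$ is an independent noise vector.

By Lemma A.1, there are bounded continuous predictors $g_s$ for $W_0$ whose total expected loss on $V$ is below $\theta L$. The total score of the $L$ vertices $(e,\cdot,c)$ is at most
$$\sum_s\mathbb E\,\ell\big(\hat V_s-g_s(\hat V_{\mathrm{pa}_{W_0}(s)})\big).$$
If $|g_s|\le a$, convexity bounds the $s$th integrand by $\sum_\pm[\ell(V_s\pm a)+\ell(V_s+Z_s'\pm a)]$, which is integrable. By dominated convergence, the total is below $\theta L$ for large $\beta$. Fix such a $\beta$ with $L\tau/\beta\le\epsilon/4$.

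There are at most $2K_0(L+1)|\mathcal E|$ non-gadget vertices. Hence
$$S(W)\le\theta Lr|\mathcal E|+\Lambda(\lambda)|P|+L|\mathcal E|\big(Lr\tau/\beta+\Lambda(\beta^2)\big)+2\tau K_0(L+1)|\mathcal E| .$$
The maximality of $r$ gives $\Lambda(\lambda)<\tau Lb(r+1)+2\tau$. Also $|P|\le\eta|\mathcal E|/b$ and $d\ge Lr|\mathcal E|$. It follows that
$$S(W)/d\le\theta+\eta\tau+L\tau/\beta+C_1/r\le\tau^*+3\epsilon/4+C_1/r,$$
where $C_1$ depends on neither $\lambda$ nor $\Phi$. Since $\Lambda(\lambda)\ge\lambda\tau$, we have $r\to\infty$ as $\lambda\to\infty$. Choose $\lambda$ so that $C_1/r\le\epsilon/4$. ∎

## D Remaining proofs for Section 3

### D.1 Proof of Proposition 3.1

We show by induction that $Y_T$ and $Z_T$ generate the same σ-field, up to null sets, throughout the forward phase. Given this, for $i\notin T$,
$$S(i\mid T)=\tau+\mathbb E\,I(f_i\mid Z_T).$$
The first vertex outside $T$ in a true topological order attains the value $\tau$. So the selected vertex also has score $\tau$, and its $f_i$ is a function of $Z_T$. This preserves the induction hypothesis. Deleting an edge cannot lower the score, so the backward phase leaves the total at $\tau d$.

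Now let $W$ be any DAG, with optimal residuals $R_i=Y_i-g_i(Y_{\mathrm{pa}_W(i)})$. The map from the noise vector to $R$ is a composition of shears, so it is a bijection preserving Lebesgue measure. Thus $h(R)=d\,h(Z)$, and
$$0\le\mathrm{KL}(R\,\|\,p_{k^*}^{\otimes d})=-d\,h(Z)+k^*S(W)-d\log c_{k^*}=k^*\big(S(W)-\tau^*d\big).$$
Taking $d=1$ shows that $\tau\ge\tau^*$, and that equality forces $Z$ to be a translate of $G_{k^*}$. Conversely, if $Z$ is a translate of $G_k$, then $k^*=k$ and $\tau\le\tau_k=\tau^*$. ∎

### D.2 Proof of Corollary 3.3

Choose $\epsilon$ with $\rho'(\tau^*+\epsilon)<\tau$. Hardness of estimating $\mathrm{OPT}$ follows from Theorem 3.2(a) and (b).

For either search problem, run the algorithm for its allotted time, rejecting if it returns no DAG. Compute $P$ from its output by Lemma 4.5, and accept if and only if $\operatorname{cov}(P)>b|P|$. If $\Phi$ is satisfiable, the output has score below $\tau d$, and (3) forces acceptance. If $\Phi$ is unsatisfiable, Lemma 4.3(a) forces rejection.

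Since $d\le m^{1+o(1)}$, a running time of $2^{d^{1-\delta}}$ would be $2^{o(m)}$. ∎

### D.3 Proof of Corollary 3.4

Fix the desired factor $C>1$. Let $\mu$ be uniform on $\{1-a\le|z|\le1\}$, with $a$ so small that $\rho>4C$ in the LS case. Take the linear instances $Y=AZ$ of Theorem 3.2 with $\epsilon=\tau^*$. For a point $x_0$ in the given interval and a small $\zeta>0$, put
$$Y'=A\operatorname{diag}(\sigma)Z,\qquad X=x_0\mathbf 1+\delta Y',\qquad(1+\zeta)^{-1/2}\le\sigma_i\le(1-\zeta)^{-1/2}.$$
The true DAG is still $W^*$.

The absolute row sums of $A$ are bounded. So for a small constant $\delta$, every $X_i$ lies in an interval on which $\phi''/\phi''(x_0)\in[1-\zeta,1+\zeta]$. Put $c=\delta^2\phi''(x_0)/2$. By Taylor's theorem, each local $\phi$-score of $X$ lies between $c(1-\zeta)$ and $c(1+\zeta)$ times the corresponding LS score of $Y'$.

Proceeding in a true topological order, use the intermediate value theorem to choose the smallest $\sigma_i$ for which the true local $\phi$-score equals $c\tau$. This gives equal Bregman information. Each $\sigma_i$ depends only on the boundedly many ancestors of $i$, so finitely many values occur.

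If a set $B$ of non-descendants omits a parent of $i$, the excess score is $\mathbb E\,d_\phi(\mathbb E[X_i\mid X_{\mathrm{pa}(i)}],\mathbb E[X_i\mid X_B])$. This is positive because $X$ has a density and the first argument is affine with a nonzero coefficient on each parent. So $\Delta>0$.

If $\Phi$ is unsatisfiable, the argument of Appendix C.2 applies to $Y'$ with charges $\sigma_j^2\omega_j$. The optimum is then at least $c\tau d(1-\zeta)/(1+\zeta)$.

If $\Phi$ is satisfiable, consider the DAG of Theorem 3.2(b). By Lemma A.1, each of its local LS scores is one of finitely many upper semicontinuous functions of boundedly many $\sigma_j$. For small $\zeta$, its LS score on $Y'$ is therefore at most $3\tau^*d$, and the optimum is at most $3c(1+\zeta)\tau^*d$.

The ratio of the two bounds is $\rho(1-\zeta)/(3(1+\zeta)^2)$, which exceeds $C$ for small $\zeta$. ∎
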